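# Efficient Learning in Submodular Welfare Games with Sampled Shapley Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the Shapley value is too expensive to compute, each player can be paid its marginal contribution in a random order. The resulting noise is normally averaged away. For monotone submodular welfare we show that averaging discards useful information. We give a payoff-based rule, played in common blocks of two plays, whose expected time-averaged welfare is at least $(\sqrt5-1)/2-\varepsilon\approx0.618-\varepsilon$ times the optimum. It needs $\tilde O(m/\varepsilon^2)$ plays when each player has at most $m$ actions, regardless of the number of players. If each player also sees its own arrival time in the order, the factor becomes $1-1/e-\varepsilon$, and $1-1/e$ is the limit for polynomially many plays. In contrast, if players receive their Shapley values to a fixed relative precision, every rule needs exponentially many plays in the number of players to guarantee $1/2+\varepsilon$. Finally, with unrounded samples a variant of log-linear learning selects the welfare maximiser, whereas with exact Shapley values no payoff-based rule guarantees more than $2/3$, even in the long run.**

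## I. Introduction

A game-theoretic solution to a distributed optimisation problem consists of a utility design and a learning rule. The Shapley value is an attractive design because it divides the welfare exactly and yields a potential game [11]. It is expensive to compute but easy to sample. This was one of the reasons given by Leslie and Marden [8] for studying noisy rewards. They showed that payoff-based log-linear learning [10] still selects a potential maximiser if the players average enough samples.

Two difficulties remain for a designer who cares about welfare. First, the Shapley potential is not the welfare. Even for submodular welfare, its maximiser may achieve only about half of the optimum [12]. Second, selection is slow. The sample size in [8] is exponential in the inverse temperature, and the general time bounds for log-linear learning are exponential in the number $n$ of players [9].

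Other approaches address these difficulties in part. No-regret learning attains the factor $1/2$ [2], [15], [16], but the usual finite-time bounds contain one error term, on the scale of the largest reward, for each player [5]. Other utilities or surrogate objectives attain $1-1/e$ [4], [6]. Recent distributed algorithms for general submodular welfare exchange strategies over a network [3], [20]. In [20] each player also evaluates all of its actions, and the bound grows polynomially with $n$. The centralised parallel algorithm of [1] uses polylogarithmically many rounds, with many welfare evaluations in each.

In this paper we show that, for monotone submodular welfare, the sampled Shapley rewards themselves overcome both difficulties. A contribution that other players duplicate is large when its owner arrives early and small otherwise, while a contribution that nobody duplicates is constant. The Shapley value can be the same in the two cases, but the noise is not.

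Players who penalise the discrepancy between two samples obtain $0.618-\varepsilon$ of the optimum, in expectation and on average over time. Players who see their own arrival times obtain $1-1/e-\varepsilon$. They do not communicate, and the number of plays is independent of $n$ (Theorem 1). Replacing the samples by accurate Shapley values, rounded to any fixed precision, makes any guarantee above $1/2$ exponentially slow (Theorem 2). A separation persists with unlimited time and precision (Theorem 3).

We build on the smoothness argument of [15], the exponential weighting of Filmus and Ward [4] as used in [20], and log-barrier bandit learning [5], [17]. Reward-dependent regret bounds were used for submodular maximisation in [7]. The new ingredients are an efficiency inequality for pairs of samples, and a regret bound against *capped* rewards, where the caps are unknown to the players and sum to the optimal welfare.

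## II. Problem statement and algorithm

The players $\mathcal I=\{1,\dots,n\}$ have disjoint action sets $\mathcal A_i$, each of size at most $m$. No player is assumed to have a 'do nothing' action. We identify a joint action $a$ with the set of its components and write $a_S=\{a_j:j\in S\}$.

The welfare $W$ is defined on subsets of $\bigcup_i\mathcal A_i$, with $W(\emptyset)=0$. Write $W(b\mid B)=W(B\cup\{b\})-W(B)$. Throughout, $W$ is *monotone and submodular*:
$$W(b\mid B)\ge W(b\mid B')\ge0\qquad\text{whenever }B\subseteq B'.$$
Let $a^*$ be a joint action of maximal welfare $W^*$.

Give the players independent uniform arrival times $\theta_j\in[0,1]$, and set
$$X_i(a)=W\big(a_i\mid\{a_j:\theta_j<\theta_i\}\big).$$
Then $\sum_iX_i(a)=W(a)$ almost surely, and $U_i(a)=\mathbb E X_i(a)$ is the Shapley value of player $i$ [14].

To allow for finite precision, for $0<\delta\le1$ and $x>0$ let $Q_\delta(x)$ be the largest integer power of $1+\delta$ not exceeding $x$. Put $Q_\delta(0)=0$ and $Q_0(x)=x$. Thus $(1-\delta)x\le Q_\delta(x)\le x$.

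*Assumption (Sampled rewards):* On each play fresh arrival times are drawn, independently of the actions and of the past. If the joint action is $a$, player $i$ observes $R_i=Q_\delta(X_i(a))$.

Players keep their actions fixed during a block and then compute a nonnegative *score*. We consider two versions.

* **Paired score.** A block consists of two plays, with boundaries common to all players. A player who observes $R_i$ and $R_i'$ scores
$$(1-\lambda)\frac{R_i+R_i'}2+\lambda\min(R_i,R_i'),\qquad\lambda=\frac1{\sqrt5}.$$
* **Timed score.** A block consists of one play. A player who observes $R_i$ and its own arrival time scores $e^{\theta_i-1}R_i$.

The paired score uses only rewards, as in [8]. It equals their average minus $|R_i-R_i'|/(2\sqrt5)$, and so is a mean–Gini criterion in the sense of [18]. The timed score is available whenever a player draws its own arrival time.

---

**Algorithm 1** Learning from scores (player $i$, horizon $T$ blocks)

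Set $K=\sqrt{|\mathcal A_i|T}$, $G=g=0$, and $H(b)=0$ for all $b\in\mathcal A_i$. In each block:

1. Set $p(b)=1/(\Lambda-H(b))$, where $\Lambda>\max_bH(b)$ is the unique number for which these probabilities sum to one.
2. Privately draw $a_i$ from $p$, play it, and compute the score $z$. Add $z$ to $G$.
3. **If** $G>g$, set $g=2G$ and reset $H$ to zero.
 **Otherwise, if** $g>0$, add $(1-e^{-Kz/g})/p(a_i)$ to $H(a_i)$.

---

A player needs to know only its own action set and the horizon. In particular, it need not know $n$ or the scale of the rewards.

## III. Efficiency of the scores

We first compare the scores at an arbitrary joint action with the scores from deviating to $a^*$. Define the caps
$$c_i=W(a_i^*\mid\{a_1^*,\dots,a_{i-1}^*\}),\qquad\text{so that}\quad\sum_ic_i=W^*.$$
Let $Z_i(a)$ be the random score of player $i$ at $a$ when $\delta=0$, and put
$$\Gamma(a)=\sum_i\mathbb E\min\{c_i,Z_i(a_i^*,a_{-i})\}-\sum_i\mathbb EZ_i(a).$$

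*Proposition 1:* For every joint action $a$,
$$\Gamma(a)\ge\begin{cases}W^*-\frac{1+\sqrt5}{2}\,W(a)&\text{for the paired score,}\\[2pt] (1-1/e)W^*-W(a)&\text{for the timed score.}\end{cases}$$

*Proof:* Let $S(t)$ contain each player independently with probability $t$. Write
$$w=W(a),\qquad F(t)=\mathbb EW(a_{S(t)}),\qquad D=\int_0^1(w-F(t))\,dt.$$
Given $\theta_i=t$, the predecessors of $i$ are distributed as $S(t)\setminus\{i\}$. Differentiating the polynomial $F$ therefore gives
$$F'(t)=\sum_i\mathbb E[X_i(a)\mid\theta_i=t].\tag{1}$$

For $S\subseteq\mathcal I$ define
$$Y_i(S)=W(a_i^*\mid a_S\cup\{a_1^*,\dots,a_{i-1}^*\}),\qquad\ell_i=Y_i(\mathcal I).$$
Submodularity gives
$$0\le\ell_i\le Y_i(S)\le\min\{c_i,\;W(a_i^*\mid a_{S\setminus\{i\}})\}.\tag{2}$$
By telescoping and monotonicity,
$$\sum_iY_i(S)=W(a^*\cup a_S)-W(a_S)\ge W^*-W(a_S).\tag{3}$$

For the timed score, (1)–(3) give
$$\Gamma(a)\ge\int_0^1e^{t-1}\big(W^*-F(t)-F'(t)\big)\,dt=(1-1/e)W^*-w.$$

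Now consider the paired score. The smaller of a player's two rewards is at most its reward on the play in which its own arrival time is later. That later time has density $2t$, so (1) gives
$$\sum_i\mathbb EZ_i(a)\le(1-\lambda)w+\lambda\int_0^12tF'(t)\,dt=(1-\lambda)w+2\lambda D.\tag{4}$$

Let $Y_i,Y_i'$ be independent copies of $Y_i(S(\theta))$, with $\theta$ uniform on $[0,1]$. The paired score is increasing in both rewards, and is at most $c_i$ when both are at most $c_i$. Hence, by (2),
$$\mathbb E\min\{c_i,Z_i(a_i^*,a_{-i})\}\ge(1-\lambda)\mathbb EY_i+\lambda\,\mathbb E\min(Y_i,Y_i').\tag{5}$$

Put $d_i=c_i-\ell_i$ and $\mu_i=\mathbb EY_i-\ell_i$. If $d_i>0$, then $\min(u,v)\ge uv/d_i$ for $u,v\in[0,d_i]$. By independence, for any real $\rho$,
$$\mathbb E\min(Y_i,Y_i')\ge\ell_i+\mu_i^2/d_i\ge\ell_i+2\rho\mu_i-\rho^2d_i.$$
The outer inequality is also true if $d_i=0$, since then $\mu_i=0$.

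Take $\rho=(3-\sqrt5)/2$, so that $1-\lambda+2\lambda\rho=2\lambda$. The right side of (5) is then at least
$$2\lambda\,\mathbb EY_i+\lambda(1-\rho)^2\ell_i-\lambda\rho^2c_i.$$
By (3), we have $\sum_i\mathbb EY_i\ge W^*-w+D$ and $\sum_i\ell_i\ge W^*-w$. Since $2\lambda+\lambda(1-\rho)^2=1+\lambda\rho^2$, it follows that
$$\sum_i\mathbb E\min\{c_i,Z_i(a_i^*,a_{-i})\}\ge W^*-(1+\lambda\rho^2)w+2\lambda D.$$
Subtracting (4) cancels $D$ and leaves $\Gamma(a)\ge W^*-(2-\lambda+\lambda\rho^2)w$. The coefficient of $w$ equals $(1+\sqrt5)/2$. ∎

## IV. The learning time is independent of the number of players

Each player may occasionally receive a reward comparable to $W^*$. A regret bound on the scale of the largest reward would therefore introduce a factor $n$. Proposition 1 lets us use the scale $c_i$ instead, provided that the algorithm competes with every cap at once. Write
$$\varepsilon_T=16\sqrt{m/T}\,\log_2(2T).$$

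*Proposition 2:* Suppose that a player with at most $m$ actions follows Algorithm 1 for $T\ge m$ blocks. Let $z_t(b)\ge0$ be the integrable score that action $b$ would earn in block $t$. Assume that, given the past, the vector $z_t(\cdot)$ is independent of the chosen action $b_t$. Let $G_T=\sum_tz_t(b_t)$. Then for every action $b$ and every $c\ge0$,
$$\mathbb E\sum_{t=1}^T\min\{c,z_t(b)\}-\mathbb EG_T\le\varepsilon_T\,(\mathbb EG_T+cT).$$

*Proof:* Let $M$ be the number of actions, so that $K=\sqrt{MT}\ge M$. Let $g_t$ be the value of $g$ at the start of block $t$. An *epoch* $J$ is a maximal set of blocks with a common value $g_J>0$. The scale more than doubles from one epoch to the next and never exceeds $2G_T$, so
$$\sum_Jg_J\le4G_T.\tag{6}$$

When $g_t>0$, define
$$x_t=\frac{K\min\{z_t(b_t),g_t\}}{g_t},\qquad y_t(v)=1-e^{-K\min\{v,g_t\}/g_t},$$
$$\hat y_t(b)=\frac{(1-e^{-x_t})\mathbf 1\{b_t=b\}}{p_t(b)}.$$
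Unless block $t$ causes a reset, the algorithm adds $\hat y_t$ to $H$. For the analysis we also make this addition just before a reset.

An epoch begins with $G=g_J/2$. Its blocks that cause no reset therefore have total score at most $g_J/2$, and so $\sum_{t\in J}x_t\le3K/2$.

*Step 1: a bound within each epoch.* Suppose that the addition in block $t$ changes $(p,\Lambda)$ to $(p',\Lambda')$. Then
$$1/p'(b)=1/p(b)+\Lambda'-\Lambda-\hat y_t(b).$$
Multiply by $p'(b)$, sum over $b$, and use $1-v\le-\ln v$. This gives
$$\Lambda'-\Lambda=\sum_{b\ne b_t}\Big(1-\frac{p'(b)}{p(b)}\Big)+1-e^{-x_t}\frac{p'(b_t)}{p(b_t)}\le x_t+\sum_b\ln\frac{p(b)}{p'(b)}.$$
Each epoch starts with $\Lambda=M$ and $p$ uniform, and $1/p(b)\le\Lambda$ always. Telescoping shows that, throughout epoch $J$,
$$\Lambda\le\sum_{t\in J}x_t+M+M\ln(\Lambda/M).$$
Since $\ln v\le v/e$, we obtain $\Lambda\le(5K/2)/(1-1/e)\le4K$.

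Put $L=1+\ln(4\sqrt T)$. Because $0\le H(b)<\Lambda$, on every sample path
$$p_t(b)\ge\frac1{4K},\qquad\sum_{t\in J}\hat y_t(b)\le\min\Big\{4K,\ \sum_{t\in J}x_t+ML\Big\}.\tag{7}$$
The first inequality also holds when $g_t=0$, as play is then uniform.

*Step 2: blocks with a very small scale.* Fix $b$. The case $c=0$ is trivial, so let $c>0$ and write $v_t=\min\{c,z_t(b)\}$.

Once the player earns a score of at least $c/T$, all later scales are at least $c/T$. Thus at most one block satisfies all of $g_t<c/T$, $z_t(b)\ge c/T$ and $b_t=b$. By (7) and conditional independence, the expected number of blocks satisfying the first two conditions is at most $4K$. Hence
$$\mathbb E\sum_{t:\,g_t<c/T}v_t\le(4K+1)c.\tag{8}$$

*Step 3: the remaining blocks.* Whenever $g_t>0$,
$$v_t\le\frac{g_t}K\,y_t(v_t)+2c\,y_t(v_t).\tag{9}$$
For $v_t\le g_t$ this follows from $xe^{-x}\le1-e^{-x}$ with $x=Kv_t/g_t$. For $v_t>g_t$ it follows from $y_t(v_t)=1-e^{-K}\ge1/2$.

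Given the past and $z_t(\cdot)$, the mean of $\hat y_t(b)$ is $y_t(z_t(b))\ge y_t(v_t)$. Also, $g_t$ is determined by the past. So (6) and (7) give
$$\mathbb E\sum_{t:\,g_t>0}\frac{g_t}Ky_t(v_t)\le\mathbb E\sum_J\frac{g_J}K\Big(\sum_{t\in J}x_t+ML\Big)\le\Big(1+\frac{4ML}K\Big)\mathbb EG_T.\tag{10}$$

At most $1+2\log_2T$ epochs have their scale in $[c/T,cT]$, and to each we apply the bound $4K$ in (7). If $g_t>cT$, then $y_t(v_t)\le K/T$. Therefore
$$\mathbb E\sum_{t:\,g_t\ge c/T}y_t(v_t)\le4K(1+2\log_2T)+K.\tag{11}$$

Combining (8)–(11),
$$\mathbb E\sum_tv_t-\mathbb EG_T\le\frac{4ML}K\,\mathbb EG_T+(15+16\log_2T)Kc.$$
The result follows because $M/K=K/T\le\sqrt{m/T}$ and $4L\le16\log_2(2T)$. ∎

*Theorem 1:* Consider any monotone submodular welfare function, with any number of players, each having at most $m$ actions. Suppose that all players observe sampled rewards and follow Algorithm 1 with the same type of score for $T\ge m$ blocks. Then the joint actions $a(t)$ satisfy
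$$\frac1T\sum_{t=1}^T\mathbb EW(a(t))\ge\Big(\alpha-\delta-32\sqrt{m/T}\,\log_2(2T)\Big)W^*,$$
where $\alpha=(\sqrt5-1)/2$ for the paired score and $\alpha=1-1/e$ for the timed score.

*Proof:* For player $i$, let $z_t(b)$ be the score at $(b,a_{-i}(t))$ under the arrival times of block $t$. The players randomise privately, so Proposition 2 applies. Use it with $b=a_i^*$ and $c=c_i$, and sum over $i$. The caps sum to $W^*$, and the scores earned in a block sum to at most $W^*$. The right sides therefore sum to at most $2\varepsilon_TTW^*$.

Rounding cannot increase a score, and it reduces a score capped at $c_i$ by at most $\delta c_i$. Since the arrival times are independent of $a(t)$, we conclude that
$$\frac1T\sum_t\mathbb E\,\Gamma(a(t))\le(\delta+2\varepsilon_T)W^*.\tag{12}$$
Now apply Proposition 1, dividing by $(1+\sqrt5)/2$ in the paired case. ∎

Thus $O(m\varepsilon^{-2}\log^2(m/\varepsilon))$ plays give the factor $\alpha-\delta-\varepsilon$. Linear dependence on $m$ is unavoidable: a single player with one hidden valuable action has found it by play $t$ with probability at most $t/m$.

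The factor $1-1/e$ is also optimal. Mirrokni, Schapira and Vondrák [13] consider allocating $n$ items among a fixed number $m\ge2$ of bidders with monotone submodular valuations. They prove that any randomised algorithm exceeding the ratio $1-(1-1/m)^m$ by a constant needs exponentially many value queries in $n$. Treat the items as players and the bidders as actions. A play can be simulated with $O(n)$ queries, so no rule guarantees a constant above $1-1/e$ for all $m$ in polynomially many plays.

The timed version also tolerates additional noise of the kind considered in [8].

*Proposition 3:* Suppose instead that $R_i=X_i(a)+\xi_i$. Assume that, given the past, the actions and the arrival times, $\xi_i$ has mean zero and variance at most $\sigma_i^2$, where $\sigma_i>0$ is known to player $i$. If the players use the score $(e^{\theta_i-1}R_i+B_i)^+$ with $B_i=\sigma_i/\sqrt{\varepsilon_T}$, then for $T\ge m$,
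$$\frac1T\sum_t\mathbb EW(a(t))\ge(1-1/e-2\varepsilon_T)W^*-4\sqrt{\varepsilon_T}\sum_i\sigma_i.$$

*Proof:* We may assume $\varepsilon_T\le1$. Put $\xi=e^{\theta_i-1}\xi_i$ and $\eta_i=\sigma_i^2/(4B_i)$. The inequality $(x-B)^+\le x^2/(4B)$ gives $\mathbb E(\pm\xi-B_i)^+\le\eta_i$.

At any joint action, the new score therefore has mean at most $\mathbb EZ_i+B_i+\eta_i$. When capped at $c_i+2B_i$ it is at least $\min\{c_i,Z_i\}+B_i+\min\{\xi,B_i\}$, whose mean is at least $\mathbb E\min\{c_i,Z_i\}+B_i-\eta_i$.

Apply Proposition 2 with this cap. The offsets $B_i$ cancel on the left side. We obtain (12) with $\delta=0$ and, for each player, an additional error of at most
$$2\eta_i+\varepsilon_T(3B_i+\eta_i)\le4\sigma_i\sqrt{\varepsilon_T}.$$
Proposition 1 completes the proof. ∎

## V. Accurate Shapley values do not suffice

We now show that Theorem 1 depends on the distribution of the samples, and not just on their means. A *payoff-based rule* chooses each player's action from that player's own past actions and rewards, the time, and random seeds. The seeds may be shared.

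*Theorem 2:* Let $n,m\ge2$ and $T\ge1$, and put $r=1/(2-1/m-1/n)$. For every payoff-based rule, each of the following bounds holds for some monotone submodular instance with $n$ players and $m$ actions each.

(a) If player $i$ observes $Q_\delta(U_i(a))$, where $0<\delta\le1$, then over $T$ plays
$$\frac1T\sum_t\mathbb EW(a(t))\le\big(r+2Te^{-\delta^2n/32}\big)W^*.$$
This remains true if the players pool their observations.

(b) Let $0<\sigma\le1$. If player $i$ observes $U_i(a)+\xi_i$, then
$$\frac1T\sum_t\mathbb EW(a(t))\le\Big(r+\frac{41T}{\sigma^2\sqrt n}\Big)W^*.$$
Here the instance has $W^*\ge n$ and specifies the noise law. Given $a$, the $\xi_i$ are independent, with mean zero and variance at most $\sigma^2$.

*Proof:* For each player independently, designate one uniformly random action as *private* and the others as *common*. Put $\bar k=n(1-1/m)\ge n/2$. For a constant $u>0$ define
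$$W(B)=u\cdot\#\{\text{private actions in }B\}+u\bar k\,\mathbf 1\{B\text{ contains a common action}\}.$$
This function is monotone and submodular, and $W^*=u(n-1+\bar k)=un/r$. If $k$ players choose common actions, each of them has Shapley value $u\bar k/k$, every other player has Shapley value $u$, and $W(a)\le u(n-k+\bar k)$.

Consider a *reference run*, with the same seeds, in which every reported reward is 1. Its actions are independent of the designation. The number $k_t^0$ of common actions on its play $t$ is therefore binomial with parameters $n$ and $1-1/m$, and
$$\mathbb E\,u(n-k_t^0+\bar k)=un=rW^*.\tag{13}$$
It suffices to prove each bound on average over the designation.

(a) Take $u=\sqrt{1+\delta}$. If $|k-\bar k|\le\delta\bar k/4$, then $\bar k/u<k\le u\bar k$, so every Shapley value is rounded to 1. By Hoeffding's inequality, $k_t^0$ violates this condition with probability at most $2e^{-\delta^2n/32}$. If there is no violation, the actual and reference runs coincide, even when observations are pooled. A union bound and (13) give the result.

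(b) Take $u=1$ and write $d=U_i(a)-1$. If $d=0$, report 1. Otherwise report $1+d/\pi$ with probability $\pi=\min\{1,d^2/\sigma^2\}$, and report 1 with the remaining probability. The mean is $U_i(a)$ and the variance is $d^2(1/\pi-1)\le\sigma^2$.

If $|k-\bar k|\le\bar k/2$, then $|d|\le2|k-\bar k|/\bar k$. Using $\pi\le1$ in the other case, we always have
$$\pi\le\frac{4(k-\bar k)^2}{\sigma^2\bar k^2}\le\frac{16(k-\bar k)^2}{\sigma^2n^2}.$$

Call a player *informed* once it has seen a reward other than 1. Uninformed players act as in the reference run. Let $E_t$ be the event that at most $\sqrt n$ players are informed before play $t$. On $E_t$ the actual number $k_t$ of common actions satisfies $|k_t-k_t^0|\le\sqrt n$, so
$$\mathbb E\big[(k_t-\bar k)^2\mathbf 1_{E_t}\big]\le2(n/4)+2n=5n/2.$$
The expected number of players newly informed on play $t$, counted only on $E_t$, is thus at most $40/\sigma^2$. Markov's inequality, applied to the sum of these counts, shows that some $E_t$ with $t\le T$ fails with probability at most $40T/(\sigma^2\sqrt n)$.

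On $E_t$ the welfare is at most $n-k_t^0+\bar k+\sqrt n$. The result follows from (13) and $W^*\ge n$. ∎

Since $r\to1/2$ as $m,n\to\infty$, Theorems 1 and 2 give a direct comparison. Fix a large $m$ and a small $\delta>0$, and ask for $0.6$ of the optimum. With rounded samples, a number of plays independent of $n$ is enough. With equally rounded Shapley values, $e^{\Omega(n)}$ plays are required. Part (b) shows that the mean and variance assumptions of [8] alone cannot yield a guarantee above $1/2$ in a time independent of $n$.

## VI. Selection of the welfare maximiser

Finally we return to long-run selection, with $\delta=0$. The sampled log-linear algorithm of [8] has parameters $\tau$, $\omega=e^{-\kappa/\tau}$ and $N$. Its step $t$ is as follows.

1. A player who did not experiment at step $t-1$ experiments with probability $\omega$, by choosing a uniformly random action. Otherwise it keeps its action.
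2. A player who did experiment chooses between $a_i(t-2)$ and $a_i(t-1)$, with probabilities proportional to $e^{\hat U_i/\tau}$ for the two corresponding estimates formed at step $t-1$.
3. The joint actions $a(t-1)$ and $a(t)$ are each played $N$ times, and each player forms new estimates $\hat U_i$ by averaging its rewards.

The two latest joint actions and the experimentation indicators form a finite Markov chain. A state is *stochastically stable* if its stationary probability has a positive limit as $\tau\to0$. We use the following result ([10], and [8, Proposition 1]). If the estimates equal the utilities of a potential game and $\kappa$ is sufficiently large, then only potential maximisers are played in stochastically stable states.

*Theorem 3:* (a) Let $W$ be monotone submodular and let the players observe unrounded sampled rewards. Replace each average of $N$ rewards above by their minimum, and let $\tau N\to\infty$ as $\tau\to0$. For sufficiently large $\kappa$, only maximisers of $W$ are played in stochastically stable states.

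(b) If the players instead observe their exact Shapley values, then for every payoff-based rule and every $m\ge2$ there is a two-player monotone submodular instance with
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb EW(a(t))\le\Big(\frac23+\frac1{3m}\Big)W^*.$$

*Proof:* (a) The utilities $V_i(a)=W(a)-W(a_{-i})$ have potential $W$. By submodularity $X_i(a)\ge V_i(a)$, with equality when $i$ arrives last. All the estimates in a step therefore equal the corresponding $V_i$, except with probability at most $2ne^{-N/n}$.

The resulting chain has the same possible transitions as the chain that uses $V_i$ exactly, and hence the same single recurrent class. For some constant $C$ and all small $\tau$, every positive transition probability of the exact chain is at least $e^{-C/\tau}$. Since $\tau N\to\infty$, the ratios of corresponding transition probabilities tend to one. By the Markov chain tree formula (see [19]), so do the ratios of stationary probabilities on the recurrent class. The quoted result now applies.

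(b) Player 2 has one action, which covers a resource worth 2. Player 1 has $m$ actions. One of them covers a separate resource worth 1, and the others cover the resource of player 2. Welfare is the total value covered.

The Shapley value of player 1 is always 1, so its behaviour does not depend on which action is the separate one. Some action has expected frequency with limit inferior at most $1/m$. Make that action the separate one. The welfare is 3 when it is played and 2 otherwise. ∎

Part (a) uses the transition-ratio argument of [8]. Marden and Wierman [12] previously reconciled budget balance with an optimal equilibrium by adding a priority state to the game. Here the payments keep their Shapley means, and the payment rule needs no state.

## VII. Conclusion

For monotone submodular welfare, a sampled Shapley reward carries information about how far a player's contribution is duplicated, and its mean can hide this. Using that information, players who do not communicate attain $0.618-\varepsilon$ of the optimum from rewards alone, or $1-1/e-\varepsilon$ with their own arrival times, in a number of plays that does not depend on how many players there are.

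These finite-time guarantees concern expected average welfare and do not assert convergence to an equilibrium. The best factor attainable in polynomially many plays from rewards alone remains open. It lies between $(\sqrt5-1)/2\approx0.618$ and $1-1/e\approx0.632$.
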